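# A short proof of the limit theorem for weighted composite quantile regression in partial functional linear models based on FPCA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Cao and Sun on weighted composite quantile regression (WCQR) with estimated functional principal components. The covariates have four moments, the eigenvalue gaps and slope coefficients obey the usual polynomial bounds, and the error density is positive and continuous at the quantiles used. The slope estimator attains the Hall–Horowitz rate when the residual $\eta$ of the scalar covariates is uncorrelated with the functional predictor $X$. The parametric estimator is asymptotically normal when, in addition, $E(\eta\mid X)=0$ and the eigenvalues obey the usual polynomial upper bound. These three side conditions are missing from the printed theorem, and we show by examples that none can simply be omitted. The proof uses one bound on a sample second-moment operator and one elementary maximal inequality. No individual eigenfunction is estimated, and no kurtosis condition on the principal component scores is needed.

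**Keywords:** partial functional linear regression, weighted composite quantile regression, spectral projection, convexity

**MSC 2020:** 62J05, 62G20, 62R10

## 1 Introduction

Functional linear regression relates a scalar response to a random curve, and functional principal component analysis (FPCA) is a standard way to regularize it, see [1,2]. When scalar covariates are observed as well, one arrives at the partial functional linear regression model of Shin [3]:

$$Y=Z^{\mathrm T}\theta_0+\int_0^1X(t)\beta_0(t)\,\mathrm dt+\varepsilon. \tag{1}$$

Here $Z$ takes values in $\mathbb R^p$, $X$ is a centered random element of $H=L^2[0,1]$, and $\varepsilon$ is independent of $(Z,X)$. The unknowns are $\theta_0\in\mathbb R^p$ and $\beta_0\in H$.

For least squares, Hall and Horowitz [2] found the minimax rate for the slope, and Shin [3] treated model (1). Wahl [4] studied principal component regression through spectral projections. Yan and Yao [5] recently obtained optimal rates for discretely observed sub-Gaussian curves.

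Quantile regression [6] is harder because the estimator has no closed form and the score is discontinuous. Kato [7] proved the optimal slope rate without scalar covariates. His result is uniform in the quantile level and permits discrete observation, but it assumes bounded kurtosis of the scores and a density with bounded derivative. Lu et al. [8] and Tang and Kong [9] included a parametric part. Du et al. [10] used the composite loss of Zou and Yuan [11]. Cao and Sun [12] used the weighted composite loss of Jiang et al. [13], and their Theorem 3.1 is the subject of this paper.

The proof in [12] compares every estimated eigenfunction with its target through the bound $\|\hat\phi_j-\phi_j\|^2=O_p(j^2/n)$, which itself requires a perturbation analysis as in [2]. Our argument is simpler in three respects:

(I) Weyl's inequality and a one-line identity replace all eigenfunction expansions and all moment calculations for estimated scores.

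(II) One maximal inequality, proved by counting and without chaining, supplies the uniformity needed in both parts of the theorem.

(III) Normality follows from the first-order condition in $p$ explicit directions. The estimating equations for the slope are never solved or substituted.

The ingredients have earlier sources. The identity in (I) is the one-vector case of the argument of Davis and Kahan [14], and splitting the slope at an index below the cutoff appears in [4]. Localization by convexity is classical, see Hjort and Pollard [15] and, in growing dimension, He and Shao [16]. Kato [7] combined it with maximal inequalities conditional on the curves. Orthogonalizing the scalar covariates is standard in partly linear models, see He and Shi [17]. Our contribution is to show that crude forms of these tools suffice for the whole theorem.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The complete proof is in Appendices A and B. Appendix C contains the counterexamples, on which the proof does not depend.

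## 2 Method

Let $(Z_i,X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1). Define

$$K=E(X\otimes X),\qquad \hat K=\frac1n\sum_{i=1}^nX_i\otimes X_i .$$

The operator $K$ has eigenvalues $\lambda_1>\lambda_2>\cdots>0$ and an orthonormal basis of eigenfunctions $\phi_j$. Write $\gamma_j=\langle\beta_0,\phi_j\rangle$. Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of $\hat K$ in decreasing order. For a truncation level $m$, let $\hat P$ be the orthogonal projection onto the span of $\hat\phi_1,\dots,\hat\phi_m$, and let $\hat Q=I-\hat P$.

Fix levels $\tau_1,\dots,\tau_q\in(0,1)$ and weights $\omega_k\ge0$, not all zero. With $\rho_\tau(y)=y\{\tau-I(y<0)\}$, the WCQR estimator $(\hat\mu,\hat\theta,\hat\beta)$ is any measurable minimizer of

$$L(\mu,\theta,\beta)=\frac1n\sum_{i=1}^n\sum_{k=1}^q\omega_k\,\rho_{\tau_k}\big(Y_i-\mu_k-Z_i^{\mathrm T}\theta-\langle X_i,\beta\rangle\big) \tag{2}$$

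over the space $V=\mathbb R^q\times\mathbb R^p\times\hat PH$. A minimizer exists because $L$ is nonnegative, convex and piecewise linear on $V$. Writing $\beta$ in the basis $\hat\phi_1,\dots,\hat\phi_m$ gives the estimator of [12].

## 3 Assumptions and asymptotic results

We use $\|\cdot\|$ for Euclidean, Hilbert space and operator norms. The letter $C$ denotes positive constants that may change from line to line, and $a_n\sim b_n$ means $C^{-1}\le a_n/b_n\le C$. The following assumptions are taken from [12].

**(A1)** $E\|X\|^4<\infty$.

**(A2)** $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-a-1}$ and $|\gamma_j|\le Cj^{-b}$ for all $j$, where $a>1$ and $b>a/2+1$.

**(A3)** $m\sim n^{1/(a+2b)}$.

**(A4)** $E\|Z\|^4<\infty$.

**(A5)** $Z=\eta+\langle g,X\rangle$, where $g=(g_1,\dots,g_p)^{\mathrm T}$ and each $g_l\in H$.

**(A6)** $E\eta=0$, and $\Sigma=E(\eta\eta^{\mathrm T})$ is positive definite.

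**(A7)** The error has distribution function $F$ and a density $f$ that is positive and continuous at each $c_k=F^{-1}(\tau_k)$.

We also name three side conditions.

**(B0)** $\eta$ is uncorrelated with $X$, that is, $E(\eta_lX)=0$ for each $l$.

**(B1)** $E(\eta\mid X)=0$.

**(B2)** $\lambda_j\le Cj^{-a}$ for all $j$.

**Remark 1.** Assumption A2 of [12] also bounds the kurtosis of the scores, $E\langle X,\phi_j\rangle^4\le C\lambda_j^2$. We do not need this. On the other hand, [12] states no relation between $\eta$ and $X$. Its proof presupposes B0 when it identifies $\Sigma$ as the limiting residual covariance, and B1 is the form in which the decomposition is imposed in [3]. Condition B2 is used in [12] to bound $\sum_{j>m}\lambda_j\gamma_j^2$, although it is not listed there.

**Theorem 3.1.** *Let A1–A7 and B0 hold.*

*(i) We have $\|\hat\beta-\beta_0\|^2=O_p\big(n^{-(2b-1)/(a+2b)}\big)$.*

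*(ii) If B1 and B2 also hold, then $\sqrt n(\hat\theta-\theta_0)\to N\big(0,\sigma^2(\omega)\Sigma^{-1}\big)$ in distribution, where*

$$\sigma^2(\omega)=\Big\{\sum_{k}\omega_kf(c_k)\Big\}^{-2}\sum_{k,k'}\omega_k\omega_{k'}\min(\tau_k,\tau_{k'})\{1-\max(\tau_k,\tau_{k'})\}.$$

Read literally, without the side conditions, the statement in [12] is false.

**Proposition 3.2.** *Among models satisfying A1–A7 and the kurtosis bound of Remark 1:*

*(a) without B0, both conclusions of Theorem 3.1 can fail;*

*(b) with B0 and B1 but without B2, conclusion (ii) can fail;*

*(c) with B0 and B2 but without B1, conclusion (ii) can fail.*

**Remark 2.** The choice $q=1$ gives ordinary quantile regression, and equal weights give composite quantile regression. As in the theorem of [12], the weights and $m$ are nonrandom. No decay of the coefficients of $g$ and no moment of $\varepsilon$ is required.

## 4 Conclusion

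Under A1–A7 and the stated side conditions, both limit results follow from two short lemmas and convexity. The inequality $b>a/2+1$ leaves enough room to use operator norms for the principal components and a counting bound for the empirical process. Data-driven weights and truncation levels, and discretely observed curves, are not treated here.

# Appendix

## A Proof of Theorem 3.1(i)

### Notation

Discard the zero weights and rescale so that $\sum_k\omega_k=1$. For an array $y_{ik}$ write $\mathbb E_ny_{ik}=n^{-1}\sum_{i,k}\omega_ky_{ik}$. Let $d=\dim V\sim m$ and $f_k=f(c_k)$. Let $\mathcal X$ be the $\sigma$-field generated by $X_1,\dots,X_n$, and $\mathcal F$ the one generated by all the covariates.

We work in $\mathbb R^q\times\mathbb R^p\times H$, with parameter $\alpha=(\mu,\theta,\beta)$, true value $\alpha_0=(c,\theta_0,\beta_0)$ and estimator $\hat\alpha$. With $e_k$ the $k$th coordinate vector, put

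$$W_{ik}=(e_k,Z_i,X_i),\qquad N_i=\|W_{ik}\|,\qquad \|h\|_n^2=\mathbb E_n\langle W_{ik},h\rangle^2 .$$

By A1 and A4, $EN_i^4<\infty$, so $\max_iN_i=O_p(n^{1/4})$.

Let $\delta=m^{1/2-b}$, so that $\delta^2$ has the order claimed in (i). By A2 and A3,

$$\delta\sim m^{(a+1)/2}n^{-1/2},\qquad m^{(a+1)/2}\delta\log n=m^{a/2+1-b}\log n\to0. \tag{A.1}$$

Since $a>1$, it follows that $\delta=o(n^{-1/4})$, $m=o(n^{1/4})$ and $m\delta\log n\to0$.

Finally, let $B_M=\{\alpha\in V:\|\alpha-\alpha_0\|\le M\delta\}$ and $t_{ik}(\alpha)=\langle W_{ik},\alpha-\alpha_0\rangle$, and define

$$\psi_{ik}=I(\varepsilon_i<c_k)-\tau_k,\qquad D_{ik}(\alpha)=I\{\varepsilon_i<c_k+t_{ik}(\alpha)\}-I(\varepsilon_i<c_k).$$

The mean of $D_{ik}(\alpha)$ given $\mathcal F$ is $\bar D_{ik}(\alpha)=F(c_k+t_{ik}(\alpha))-\tau_k$. On $B_M$ we have $|t_{ik}(\alpha)|\le M\delta\max_iN_i=o_p(1)$. Hence, by A7, for each fixed $M$ and with probability tending to one,

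$$\bar D_{ik}(\alpha)=\tilde f_{ik}(\alpha)\,t_{ik}(\alpha),\qquad f_k/2\le\tilde f_{ik}(\alpha)\le2f_k,\qquad\text{for all }i,k\text{ and }\alpha\in B_M. \tag{A.2}$$

### Two lemmas

**Lemma A.1.** *There are events $\Omega_n\in\mathcal F$ with $P(\Omega_n)\to1$ on which, for large $n$,*

*(a) $\|\hat Q\beta_0\|\le C\delta$;*

*(b) $\mathbb E_n\langle X_i,\hat Qx\rangle^2\le2\lambda_m\|\hat Qx\|^2$ for all $x\in H$;*

*(c) $\|h\|_n^2\ge C^{-1}\lambda_m\|h\|^2$ for all $h\in V$, and $\lambda_m\ge C^{-1}m^{-a}$.*

*Proof.* Summing the gaps in A2 gives $\lambda_j-\lambda_{2j}\ge C^{-1}j^{-a}$. In particular, $\lambda_m\ge C^{-1}m^{-a}$.

Let $\hat\Gamma=\mathbb E_nW_{ik}\otimes W_{ik}$, $\Gamma=E\hat\Gamma$ and $\Delta=\|\hat\Gamma-\Gamma\|$. Bounding the operator norm by the Hilbert–Schmidt norm gives $E\Delta^2\le EN_1^4/n$. Thus $\Omega_n=\{\Delta\le\sqrt{m/n}\}$ has probability tending to one. On this event, (A.1) gives

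$$\Delta\le Cm^{-a/2}\delta=o(m^{-a}).$$

As $\hat K-K$ is a block of $\hat\Gamma-\Gamma$, Weyl's inequality gives $|\hat\lambda_j-\lambda_j|\le\|\hat K-K\|\le\Delta$ for all $j$. Now $\hat K$ commutes with $\hat Q$, and its norm on $\hat QH$ is $\hat\lambda_{m+1}\le2\lambda_m$. This proves (b).

For (a), use the identity

$$(\lambda_j-\hat K)\hat Q\phi_j=\hat Q(K-\hat K)\phi_j .$$

If $j\le m/2$, then $\lambda_j-\hat\lambda_{m+1}\ge\lambda_j-\lambda_{2j}-\Delta\ge C^{-1}j^{-a}$, so the identity gives $\|\hat Q\phi_j\|\le Cj^a\Delta$. Since $a-b<a/2-1$,

$$\|\hat Q\beta_0\|\le C\Delta\sum_{j\le m/2}j^{a-b}+\Big(\sum_{j>m/2}\gamma_j^2\Big)^{1/2}\le C\Delta m^{a/2}+C\delta\le C\delta .$$

For (c), let $h=(v,u,x)\in V$. By A5, A6 and B0,

$$\langle\Gamma h,h\rangle=\sum_k\omega_kv_k^2+u^{\mathrm T}\Sigma u+\|K^{1/2}(x+u^{\mathrm T}g)\|^2\ge C^{-1}\big(\|v\|^2+\|u\|^2+\|K^{1/2}x\|^2\big),$$

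where we used $\|K^{1/2}u^{\mathrm T}g\|\le C\|u\|$. Because $x\in\hat PH$, we have $\|K^{1/2}x\|^2\ge(\lambda_m-2\Delta)\|x\|^2$. It remains to note that $\|h\|_n^2\ge\langle\Gamma h,h\rangle-\Delta\|h\|^2$ and $\Delta=o(\lambda_m)$. ∎

The second lemma uses three textbook facts [18, Sections 2.2, 2.3 and 2.6]. In them, the $\nu_i$ are independent symmetric signs, independent of everything else.

- **(F1)** For independent integrable real processes $T_i$, $\;E\sup_\alpha|\sum_i\{T_i(\alpha)-ET_i(\alpha)\}|^2\le4E\sup_\alpha|\sum_i\nu_iT_i(\alpha)|^2$.
- **(F2)** For a finite set $A\subset\mathbb R^n$, $\;E\max_{y\in A}|\sum_i\nu_iy_i|^2\le C\log(2|A|)\max_{y\in A}\|y\|^2$.
- **(F3)** For affine functions $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, the vector $(I\{\ell_i(\alpha)>0\})_{i\le n}$ takes at most $(n+1)^{d+1}$ values.

**Lemma A.2.** *Let $\mathcal G$ be $\mathcal X$ or $\mathcal F$, and write $E_{\mathcal G}$ for conditional expectation. Let $\zeta_{ik}$ be square integrable, $\sigma(\mathcal G,Z_i)$-measurable vectors, whose common dimension may depend on $n$. Put*

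$$R=\sup_{\alpha\in B_M}\big\|\mathbb E_n\{\zeta_{ik}D_{ik}(\alpha)-E_{\mathcal G}[\zeta_{ik}D_{ik}(\alpha)]\}\big\|.$$

*Then*

$$E_{\mathcal G}R^2\le CM\,\frac{m\delta\log n}{n}\,E_{\mathcal G}\mathbb E_n\|\zeta_{ik}\|^2N_i .$$

*In particular, $R=o_p(n^{-1/2})$ if $M$ is fixed and $\|\zeta_{ik}\|\le CN_i$.*

*Proof.* By Jensen's inequality in $k$ and summation over coordinates, it suffices to treat a single $k$ and real $\zeta_{ik}$. Given $\mathcal G$, the set $B_M$ is fixed and the summands are independent, so (F1) applies.

Given all the data, (F3) shows that $(\zeta_{ik}D_{ik}(\alpha))_{i\le n}$ takes at most $(n+1)^{d+1}$ values as $\alpha$ ranges over $B_M$. Moreover, $|D_{ik}(\alpha)|\le I(|\varepsilon_i-c_k|\le M\delta N_i)$. Hence (F2) gives

$$E_{\mathcal G}R^2\le\frac{Cm\log n}{n^2}\sum_iE_{\mathcal G}\big[\zeta_{ik}^2\,I(|\varepsilon_i-c_k|\le M\delta N_i)\big].$$

Since $f$ is bounded near $c_k$, we have $P(|\varepsilon_i-c_k|\le y)\le Cy$ for all $y\ge0$. Integrating out $\varepsilon_i$ proves the inequality. The last assertion follows from $EN_i^3<\infty$ and $m\delta\log n\to0$. ∎

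### The rate

On $\Omega_n$, choose a basis $h_1,\dots,h_d$ of $V$ that is orthonormal for $\|\cdot\|_n$, and set $w_{ik}=(\langle W_{ik},h_l\rangle)_{l\le d}$. Off $\Omega_n$, set $w_{ik}=0$. Then $\mathbb E_n\|w_{ik}\|^2\le d$, and $\|w_{ik}\|\le Cm^{a/2}N_i$ by Lemma A.1(c). The Cauchy–Schwarz inequality yields

$$\mathbb E_n\|w_{ik}\|^2N_i\le Cm^{a/2}\,\mathbb E_n\|w_{ik}\|N_i^2=O_p(m^{(a+1)/2}).$$

Consequently, for each fixed $M$,

$$\|\mathbb E_nw_{ik}\psi_{ik}\|=O_p\big(\sqrt{m/n}\big),\qquad \sup_{\alpha\in B_M}\big\|\mathbb E_nw_{ik}\{D_{ik}(\alpha)-\bar D_{ik}(\alpha)\}\big\|=o_p\big(\sqrt{m/n}\big). \tag{A.3}$$

The first bound holds because the second moment given $\mathcal F$ is at most $d/n$. The second follows from Lemma A.2 with $\mathcal G=\mathcal F$ and from (A.1).

Since $\tau-I(y<0)$ is a subgradient of $\rho_\tau$ at $y$,

$$L(\alpha+h)\ge L(\alpha)+G(\alpha,h),\qquad\text{where }\ G(\alpha,h)=\mathbb E_n\langle W_{ik},h\rangle\{\psi_{ik}+D_{ik}(\alpha)\}. \tag{A.4}$$

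Let $\alpha_*=(c,\theta_0,\hat P\beta_0)\in V$ and $r=\lambda_m^{1/2}\delta$. By Lemma A.1, on $\Omega_n$,

$$r\ge C^{-1}\sqrt{m/n},\qquad\|\alpha_*-\alpha_0\|\le C\delta,\qquad\|\alpha_*-\alpha_0\|_n\le Cr .$$

Fix $M\ge1$ and consider the sphere of all $h\in V$ with $\|h\|_n=Mr$. On it, $\alpha_*+h\in B_{CM}$ by Lemma A.1(c). By (A.2) and the Cauchy–Schwarz inequality, with probability tending to one,

$$\mathbb E_n\langle W_{ik},h\rangle\bar D_{ik}(\alpha_*+h)\ge C^{-1}\|h\|_n^2-Cr\|h\|_n$$

on the whole sphere. The rest of $G(\alpha_*+h,h)$ is bounded in absolute value by $\|h\|_n$ times the sum of the two quantities in (A.3), taken with $B_{CM}$. Therefore, uniformly on the sphere,

$$G(\alpha_*+h,h)\ge Mr^2\{C^{-1}M-C-O_p(1)-o_p(1)\},$$

where neither $C$ nor the $O_p(1)$ term depends on $M$.

Taking $M$ and then $n$ large makes the right side positive with probability as close to one as we wish. In that case (A.4) gives $L(\alpha_*+sh)>L(\alpha_*+h)$ for every $s>1$, so no minimizer lies outside the sphere. Thus $\|\hat\alpha-\alpha_*\|_n=O_p(r)$, and Lemma A.1(c) gives

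$$\|\hat\alpha-\alpha_0\|_n=O_p(\lambda_m^{1/2}\delta),\qquad\|\hat\alpha-\alpha_0\|=O_p(\delta). \tag{A.5}$$

This proves Theorem 3.1(i). ∎

## B Proof of Theorem 3.1(ii)

By (A.5), bounds in probability that hold uniformly on each $B_M$ may be evaluated at $\hat\alpha$. Write $\hat u=\hat\theta-\theta_0$ and $\bar f=\sum_k\omega_kf_k$.

**Step 1: the first-order condition.** Almost surely, for each $k$, at most $d$ of the residuals $Y_i-\langle W_{ik},\hat\alpha\rangle$ vanish. Indeed, given $\mathcal F$, any $d+1$ responses have a joint density, while their possible fitted values form a subspace of dimension at most $d$. Zero is a subgradient of $L$ on $V$ at $\hat\alpha$. Subgradients of $\rho_\tau$ are unique except at zero, where they differ by at most one. Hence

$$|G(\hat\alpha,h)|\le\frac dn\max_{i,k}|\langle W_{ik},h\rangle|\qquad\text{for all }h\in V. \tag{B.1}$$

Take $h=(0,e_l,-\hat Pg_l)$ for $l=1,\dots,p$. Then $\langle W_{ik},h\rangle$ is the $l$th coordinate of $\eta_i+\kappa_i$, where $\kappa_i=\langle X_i,\hat Qg\rangle$. Both $\|\eta_i\|$ and $\|\kappa_i\|$ are at most $CN_i$, so

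$$\mathbb E_n(\eta_i+\kappa_i)\{\psi_{ik}+D_{ik}(\hat\alpha)\}=O_p(mn^{-3/4})=o_p(n^{-1/2}).$$

By Lemma A.1(b), $\mathbb E_n\|\kappa_i\|^2=O_p(\lambda_m)=o_p(1)$. Taking second moments given $\mathcal F$ then shows that $\mathbb E_n\kappa_i\psi_{ik}=o_p(n^{-1/2})$. Lemma A.2 with $\mathcal G=\mathcal F$ lets us replace $\kappa_iD_{ik}$ by $\kappa_i\bar D_{ik}$. Thus

$$\mathbb E_n\eta_i\psi_{ik}+\mathbb E_n\eta_iD_{ik}(\hat\alpha)+\mathbb E_n\kappa_i\bar D_{ik}(\hat\alpha)=o_p(n^{-1/2}). \tag{B.2}$$

**Step 2: the second term, using B1.** For every $\varrho>0$ there is a constant $C_\varrho$ such that, for all real $s$ and $t$,

$$|F(c_k+t+s)-F(c_k+t)-f_ks|\le\varrho|s|+C_\varrho(s^2+t^2). \tag{B.3}$$

Near $(0,0)$ this follows from the continuity of $f$ at $c_k$. Elsewhere it holds because the left side is at most $1+f_k|s|$.

For $\alpha\in B_M$, put $u=\theta-\theta_0$, $s=\eta_i^{\mathrm T}u$ and $t=t_{ik}(\alpha)-s$. Then $|s|,|t|\le CM\delta N_i$, and for fixed $\alpha$ the quantity $t$ depends on $X_i$ alone. So B1 gives

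$$E_{\mathcal X}[\eta_iD_{ik}(\alpha)]=E_{\mathcal X}\big[\eta_i\{F(c_k+t+s)-F(c_k+t)\}\big].$$

Let $\Sigma_n=\mathbb E_nE(\eta_i\eta_i^{\mathrm T}\mid X_i)$, which tends to $\Sigma$ by the law of large numbers. By (B.3), uniformly on $B_M$,

$$\big\|\mathbb E_nE_{\mathcal X}[\eta_iD_{ik}(\alpha)]-\bar f\,\Sigma_nu\big\|\le\varrho\|u\|\operatorname{tr}\Sigma_n+C_\varrho\,O_p(\delta^2).$$

Here $\varrho$ is arbitrary and $\delta^2=o(n^{-1/2})$. Lemma A.2 with $\mathcal G=\mathcal X$ and $\zeta_{ik}=\eta_i$ now gives

$$\mathbb E_n\eta_iD_{ik}(\hat\alpha)=\bar f\,\Sigma\hat u+o_p(\|\hat u\|+n^{-1/2}). \tag{B.4}$$

**Step 3: the third term, using B2.** By (A.2), the Cauchy–Schwarz inequality and (A.5),

$$\|\mathbb E_n\kappa_i\bar D_{ik}(\hat\alpha)\|=O_p(\lambda_m^{1/2})\,\|\hat\alpha-\alpha_0\|_n=O_p(\lambda_m\delta).$$

By B2 and (A.1), $\lambda_m\delta\le Cm^{(1-a)/2}n^{-1/2}=o(n^{-1/2})$. Equation (B.2) therefore becomes

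$$\bar f\,\Sigma\sqrt n\,\hat u=-\frac1{\sqrt n}\sum_{i=1}^n\eta_i\sum_{k=1}^q\omega_k\psi_{ik}+o_p(1+\sqrt n\|\hat u\|).$$

The summands are independent, identically distributed and centered, with covariance matrix

$$\sum_{k,k'}\omega_k\omega_{k'}\{\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}\}\,\Sigma=\bar f^{\,2}\sigma^2(\omega)\Sigma .$$

Since $\bar f\,\Sigma$ is invertible, we first get $\sqrt n\,\hat u=O_p(1)$, so the remainder is $o_p(1)$. The central limit theorem then gives Theorem 3.1(ii). ∎

## C Proof of Proposition 3.2

Take $p=q=1$ and $\tau_1=1/2$, and drop the index $k$. Let $\phi_j(t)=\sqrt2\sin(j\pi t)$, and let $\nu_0,\nu_1,\dots$ be independent symmetric signs. In each example the covariates are bounded and the scores have constant kurtosis. In (a) and (b), $X=\sum_{j\ge1}j^{-1}\nu_j\phi_j$ and $\varepsilon$ is uniform on $[-1/2,1/2]$.

**(a)** Let $a=2$, $b=3$, $Z=\eta=\nu_1$ and $g=0$. The parameters $(\theta_0,\beta_0)=(1,0)$ and $(0,\phi_1)$ generate the same data. Neither component can be estimated consistently under both.

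**(b)** Let $a=12$, $b=8$, $\eta=\nu_0$, $g=\sum_jj^{-1}\phi_j$ and $\beta_0=\sum_jj^{-8}\phi_j$. Then A1–A7, B0 and B1 hold, with $\lambda_j=j^{-2}$ and $n^{-1/2}\sim m^{-14}$.

Suppose that $\hat u=O_p(n^{-1/2})$. Equations (B.2) and (B.4) did not use B2, and $\bar D_i(\hat\alpha)=t_i(\hat\alpha)$ for all $i$ with probability tending to one. Hence $\mathbb E_n\kappa_it_i(\hat\alpha)=O_p(n^{-1/2})$. Also, $\mathbb E_n\kappa_i=\langle\mathbb E_nX_i,\hat Qg\rangle=O_p(n^{-1/2})$ and $\langle\hat K\hat Qg,\hat\beta\rangle=0$. It follows that

$$\langle\hat K\hat Qg,\beta_0\rangle=O_p(m^{-14}).$$

Let $Q$ be the projection onto the closed span of $\{\phi_j:j>m\}$. The Davis–Kahan inequality [14] states that $\|\hat Q-Q\|\le C\|\hat K-K\|/(\lambda_m-\lambda_{m+1})$, which is $O_p(m^{-11})$ here. Therefore

$$\langle\hat K\hat Qg,\beta_0\rangle=\sum_{j>m}j^{-11}+O_p(m^{-11}).$$

The sum has order $m^{-10}$, a contradiction.

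**(c)** Let $a=3/2$, $b=2$, $\theta_0=0$, $\beta_0=g=0$, and

$$Z=\eta=\nu_0,\qquad X=I(\nu_0=1)\sum_{j\ge1}j^{-3/4}\nu_j\phi_j .$$

Choose a centered, absolutely continuous error law such that, near zero,

$$F(t)=\tfrac12+t+\chi(t),\qquad\chi(t)=\frac{|t|}{\log(1/|t|)},\qquad\chi(0)=0 .$$

Then A1–A7, B0 and B2 hold. Suppose that $\hat\theta=O_p(n^{-1/2})$. Below, $t_i$ and $\bar D_i$ are evaluated at $\hat\alpha$.

Observations with $Z_i=-1$ enter the loss only through $\mu-\theta$, and the others only through $(\mu+\theta,\beta)$. So $\hat\mu-\hat\theta$ is a sample median of the errors in the first group, and is $O_p(n^{-1/2})$. Consequently,

$$\mathbb E_nt_i=\hat\mu+\hat\theta\,\mathbb E_nZ_i+\langle\mathbb E_nX_i,\hat\beta\rangle=O_p(n^{-1/2}).$$

Inequality (B.1), which did not use B1, applied in the intercept direction together with Lemma A.2, gives $\mathbb E_n\bar D_i=O_p(n^{-1/2})$. Since $\max_i|t_i|=o_p(1)$, subtraction yields $\mathbb E_n\chi(t_i)=O_p(n^{-1/2})$. As $|t|\le n^{-1}+\chi(t)\log n$ near zero,

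$$\mathbb E_n|\bar D_i|=O_p(n^{-1/2}\log n). \tag{C.1}$$

Now let $S=\mathbb E_nw_i\psi_i$. Given $\mathcal F$, the variables $2\psi_i$ are independent symmetric signs. On $\Omega_n$, $4n\|S\|^2$ is their quadratic form in a projection matrix of rank $d$, so it has conditional mean $d$ and variance at most $2d$. Thus $\|S\|^2=\{1+o_p(1)\}d/(4n)$.

Since $\|w_i\|\le Cm^{3/4}$, (B.1) and (A.3) give $\mathbb E_nw_i\bar D_i=-S+o_p(\sqrt{m/n})$, and (F2) gives $\max_i|w_i^{\mathrm T}S|=O_p(m^{3/4}\sqrt{\log n/n})$. Taking the inner product with $S$ and using (C.1), we obtain

$$\{1+o_p(1)\}\frac d{4n}\le\max_i|w_i^{\mathrm T}S|\;\mathbb E_n|\bar D_i|=O_p\Big(\frac{m^{3/4}\log^{3/2}n}{n}\Big).$$

This contradicts $d\sim m$. ∎
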